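\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\TV}{\operatorname{TV}}

\title{Model-Free Inference for Partial Correlation Graphs with Four Moments and One Sparse Position:\\ The Sharp Number of Exceptional Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct coupling between two positions of a protein alignment can be tested by applying Wilks' statistic to fitted residuals. Yang et al.\ (2026) proved a weighted Chi-squared limit for this test when the data are sub-Gaussian and every position has degree $o(\sqrt N/\log D)$, where $N$ is the sample size and $D$ the dimension. We construct a Wilks-type statistic that needs only uniformly integrable fourth moments and restricts the degree $s$ of only one of the two positions. No conditional mean is assumed linear. With $L=\log\max(D,N)$, the limit holds for all but $K-1$ partners of that position whenever
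\[
\frac{sL}{K}\min\Big\{1,\frac{(s+K)L}{N}\Big\}\to0 .
\]
The case $K=1$ gives the earlier conclusion under weaker assumptions, and larger $K$ reaches nearly linear degrees. For degrees $o(N/L)$ and under standard growth conditions, the same condition is necessary and sufficient, for every $K$, for reproducing the oracle statistic with fewer than $K$ exceptions. Necessity holds even for Gaussian data with all positions sparse. The main tool is a sequentially calibrated estimator of the precision matrix. Our construction does not run in polynomial time.
\end{abstract}

\section{Introduction}

A mutation at one residue of a protein often favors mutations at the residues that touch it. The columns of a multiple sequence alignment (MSA) therefore carry information about the folded structure, once direct coupling is separated from dependence that passes through other positions. Direct coupling analysis (Morcos et al., 2011) makes this separation within a Potts model, and PSICOV (Jones et al., 2012) uses a penalized precision matrix. Neither yields a $p$-value. Yang et al.\ (2026) recast the task as a test of block partial correlation, called CATParc, and derived its null distribution without a parametric model.

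Their theorem requires light tails in every direction and a small degree at every position. We show that the tail condition can be reduced to fourth moments and that only one degree matters. We then determine how many pairs must be given up when that degree is large.

\subsection{Data format and related notations}

An alignment has $N$ sequences and $m$ positions. After one-hot encoding, position $i$ occupies a set $\cG_i$ of $d_i$ coordinates, and $D=\sum_i d_i$. As in the theory of Yang et al.\ (2026), the rows $Z_1,\dots,Z_N$ are independent copies of a mean-zero vector $Z\in\mathbb R^D$, with covariance $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$.

For a $D\times D$ matrix $M$, including the identity $I$, write $M_j=M_{\cdot,\cG_j}$ and $M_{ij}=M_{\cG_i,\cG_j}$. The \emph{degree} of position $i$ is $s_i=\#\{j:\Omega_{ij}\ne0\}\ge1$. Every $j\neq i$ is called a \emph{partner} of $i$.

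\subsection{Partial correlations for multivariate categorical variables}

Let $\cG=\cG_i\cup\cG_j$. Projecting $Z_{\cG}$ linearly on the other coordinates leaves the oracle error
\begin{equation}\label{eq:err}
\mathcal E_{(i,j)}=(\Omega_{\cG,\cG})^{-1}\Omega_{\cG,\cdot}Z .
\end{equation}
The partial correlation $\mathbf P^{(i,j)}$ is the $d_i\times d_j$ matrix of correlations between its two blocks. The cross-covariance of these blocks is $-\Omega_{ii}^{-1}\Omega_{ij}$ times the covariance of the second block. Hence $\mathbf P^{(i,j)}$ and $\Omega_{ij}$ vanish together, and their norms are comparable when the eigenvalues of $\Omega$ are bounded above and below. The error \eqref{eq:err} is uncorrelated with the regressors, but its conditional mean need not be zero.

\subsection{Statistical test for direct coupling}

Theorem 1 of Yang et al.\ (2026) concerns $H_0:\mathbf P^{(i,j)}=0$. It assumes that $Z$ is sub-Gaussian, that the eigenvalues of $\Omega$ are bounded above and below, that the $d_i$ are bounded, and that $\max_l s_l=o(\sqrt N/\log D)$. It concludes that the distribution function of the CATParc statistic, divided by that of an estimated weighted Chi-squared law, tends to one.

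For the worst pair, this order of sparsity cannot be improved without a loss of power (Ren et al., 2015). Contact prediction examines every partner of a position, however, so it matters how many pairs can be difficult under one and the same distribution. The answer is governed by
\begin{equation}\label{eq:rho}
\varrho(s,K)=\frac{sL}{K}\min\Big\{1,\frac{(s+K)L}{N}\Big\},\qquad L=\log\max(D,N).
\end{equation}

We make three contributions. (1) We construct an estimator $\wh\Omega$ for which the population matrix $\Sigma\wh\Omega-I$ is small on every small submatrix. This needs neither sparsity nor more than four moments. (2) We obtain the weighted Chi-squared limit for all but $K-1$ partners of position $i$ when $\varrho(s_i,K)\to0$, whatever the other degrees are. (3) We prove a converse for every $K$. It shows that neither Gaussianity nor sparsity at the other positions permits a weaker condition on $(s_i,K)$.

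\subsection{Organization and more notations}

Section \ref{sec:frame} presents the estimator, the test and the main results, and compares them with earlier work. Section \ref{sec:impl} summarizes the procedure, and Section \ref{sec:disc} concludes. All proofs are in the supplementary materials that follow.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_l$ for a coordinate vector. The largest operator norm of a $k\times k$ submatrix of $M$ is $\|M\|_{(k)}$. The law of $Z$, the dimensions, the indices and $K$ may depend on $N$. The constant $C$ may change from line to line but does not depend on $N$.

\section{Statistical framework for inferring direct coupling}\label{sec:frame}

\subsection{Estimation procedure}\label{sec:est}

The first $n\le N/2$ rows form the training sample $\cD$. Put $N'=N-n$ and $\wh\Sigma=N'^{-1}\sum_{t>n}Z_tZ_t^T$. Given two estimates $A$ and $\wh\Omega$ of $\Omega$ computed from $\cD$, consider
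\begin{equation}\label{eq:onestep}
\check\Omega_{ij}=A_i^TI_j+\wh\Omega_{ij}-A_i^T\wh\Sigma\,\wh\Omega_j .
\end{equation}
This is an asymmetric form of the one-step estimator of Jankov\'a and van de Geer (2015). Since $\Omega_i^T(\Sigma\wh\Omega_j-I_j)=\wh\Omega_{ij}-\Omega_{ij}$, we have the identity
\begin{equation}\label{eq:id}
\check\Omega_{ij}=\Omega_{ij}-A_i^T(\wh\Sigma-\Sigma)\wh\Omega_j-H_{ij},\qquad
H_{ij}=(A_i-\Omega_i)^T(\Sigma\wh\Omega-I)I_j .
\end{equation}

If $A_i-\Omega_i$ is sparse, the biases $H_{ij}$ of any $K$ partners are jointly controlled by small submatrices of $\Sigma\wh\Omega-I$. In a correctly specified linear model, one can impose such a bound on the sample covariance and then condition on the design (Javanmard and Montanari, 2014). That argument is unavailable when the errors are merely uncorrelated with the regressors. We enforce the bound for the unknown $\Sigma$ itself.

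Let $\sigma,c_*\ge1$ be the constants of Assumptions \ref{a1} and \ref{a3} below, and set
\[
\cC=\{B=B^T:\ c_*^{-1}I\preceq B\preceq c_*I\},\qquad c_0=2c_*\sigma^2,\qquad \theta=(32c_*c_0^2)^{-1}.
\]
For each $k\le D$ and each set of $k$ coordinates, choose a $1/N$-net of the unit ball on those coordinates with at most $(3N)^k$ points. Let $\cN_k$ be the union of these nets, so that $|\cN_k|\le e^{3kL}$.

At each level $k$ we define two families of scores $f_\tau(B,\Xi)$, where $B\in\cC$ and $\Xi$ is symmetric. Each score has a scale $\kappa_\tau$ and a step size $\theta_\tau$.
\begin{itemize}
\item \emph{Balance scores.} For $\tau=(k,u,v)$ with $u,v\in\cN_k$,
\[
f_\tau(B,\Xi)=v^T(\Xi B-I)u,\qquad \kappa_\tau(B)=1,\qquad \theta_\tau=\theta\min\{1,\sqrt{kL/n}\}.
\]
\item \emph{Accuracy scores.} For $\tau=(k,l,a)$ with $l\le D$ and $a\in c_*\cN_k$, and with $b=Be_l$,
\[
f_\tau(B,\Xi)=\tfrac12(b^T\Xi b-a^T\Xi a)-(b-a)^Te_l,\qquad \kappa_\tau(B)=\|b-a\|^2,\qquad\theta_\tau=\theta .
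\]
\end{itemize}
Start from the weights $w_0(\tau)=e^{-8kL}$. For $t=1,\dots,n$, let $B_t$ be the solution of smallest Frobenius norm to
\begin{equation}\label{eq:game}
\min_{B\in\cC}\ \max_{\Xi\in\cC}\ \sum_\tau w_{t-1}(\tau)\,\theta_\tau f_\tau(B,\Xi).
\end{equation}
Then evaluate $g_t(\tau)=f_\tau(B_t,Z_tZ_t^T)$ and update
\begin{equation}\label{eq:update}
w_t(\tau)=w_{t-1}(\tau)\Big[1+\theta_\tau g_t(\tau)+\tfrac12\theta_\tau^2\{g_t(\tau)^2-c_0^2\kappa_\tau(B_t)\}\Big].
\end{equation}
The weights stay positive, as shown in Section \ref{sec:A}. Finally, put $\wh\Omega=n^{-1}\sum_{t\le n}B_t\in\cC$. Obtain $A$ from $\wh\Omega$ by setting to zero all entries of absolute value at most $\sqrt{L/n}$.

\begin{proposition}\label{prop:cal}
Suppose that $N\ge4$, $\Sigma\in\cC$, $\max_jd_j\le d_*$, and $\E(u^TZ)^4\le\sigma^4$ for all unit vectors $u$. With probability at least $1-2e^{-L}$, simultaneously for all $k\le D$ and $j\le m$,
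\[
\|\Sigma\wh\Omega-I\|_{(k)}^2\le C\min\Big\{1,\frac{kL}{n}\Big\},\qquad
\|\wh\Omega_j-\Omega_j\|_F^2\le C\,\frac{s_jL}{n},
\]
where $C$ depends only on $\sigma$, $c_*$ and $d_*$.
\end{proposition}

The first bound holds even when $\Omega$ cannot be estimated consistently. The minimax step follows the ideas of approachability (Blackwell, 1956) and defensive forecasting (Vovk et al., 2005). Their use to enforce many calibration and accuracy requirements at once appears in Gupta et al.\ (2022) and Lee et al.\ (2022). The quadratic factor in \eqref{eq:update} is adapted from Catoni (2012).

\subsection{Testing framework for contact prediction}

\subsubsection{Background on the CCA-related test}

Let $\wh\eta_\ell$ be the sample canonical correlations between the two blocks of the oracle errors \eqref{eq:err}, computed from the second moments of all $N$ rows. The oracle Wilks statistic is $T^*_{i,j}=-N\log\prod_\ell(1-\wh\eta_\ell^2)$. For a fixed law with finite fourth moments, its null limit is a weighted sum of independent $\chi_1^2$ variables (Muirhead and Waternaux, 1980).

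The population canonical correlations are the singular values of $R_{ij}=-\Omega_{ii}^{-1/2}\Omega_{ij}\Omega_{jj}^{-1/2}$. We therefore define
\begin{equation}\label{eq:T}
\wt R_{ij}=-\wh\Omega_{ii}^{-1/2}\check\Omega_{ij}\wh\Omega_{jj}^{-1/2},\qquad
\wt T_{i,j}=-N'\log\det(I-\wt R_{ij}\wt R_{ij}^T),
\end{equation}
with $\wt T_{i,j}=\infty$ if $\|\wt R_{ij}\|\ge1$. The two indices play different roles: $i$ is the position whose degree is restricted.

\subsubsection{Main results on the test statistic}

For $t>n$, put
\[
U_t=\wh\Omega_{ii}^{-1/2}A_i^TZ_tZ_t^T\wh\Omega_j\wh\Omega_{jj}^{-1/2}.
\]
Let $\wh V$ be the sample covariance matrix of the vectors $\operatorname{vec}U_t$, with eigenvalues $\wh\Lambda_1,\dots,\wh\Lambda_{d_id_j}$. Let $W_1,W_2,\dots$ be independent standard normal variables, independent of the data. Denote by $\wh F$ the distribution function of $\sum_\ell\wh\Lambda_\ell W_\ell^2$ given the data. The $p$-value is $\wh p_{ij}=1-\wh F(\wt T_{i,j})$.

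\begin{assumption}\label{a1}
For a fixed function $\phi$ with $\phi(0)=\sigma^4$ and $\phi(x)\to0$ as $x\to\infty$, we have $\E[(u^TZ)^4\mathbf 1\{|u^TZ|\ge x\}]\le\phi(x)$ for all unit vectors $u$ and all $x\ge0$.
\end{assumption}

\begin{assumption}\label{a2}
The position $i$ and the integer $1\le K<m$ satisfy $\varrho(s_i,K)\to0$.
\end{assumption}

\begin{assumption}\label{a3}
All eigenvalues of $\Omega$ lie in $[1/c_*,c_*]$ for a constant $c_*$.
\end{assumption}

\begin{assumption}\label{a4}
All block sizes are at most a constant $d_*$.
\end{assumption}

Assumptions \ref{a3} and \ref{a4} are those of Yang et al.\ (2026). Their sparsity condition implies Assumption \ref{a2} with $K=1$ at every position. Indeed, $\varrho(s,1)\le2s^2L^2/N$, and either $L\le4\log D$ or $sL\le N^{1/4}\log N$.

Assumption \ref{a1} follows from a uniform bound on any moment of order above four, and hence from sub-Gaussianity. The difference matters for categorical data. Suppose $k$ binary positions are independent random signs, except in a subfamily of frequency $k^{-3}$ where they share one random sign. Then $\E(u^TZ)^6\le16$ for all unit $u$, while the squared sub-Gaussian constant is at least $k/\{2\log(2k^3)\}$.

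\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $n\le N/2$ satisfy $(N/n)^2\varrho(s_i,K)\to0$. The choice $n=\lfloor N/2\rfloor$ is always allowed. There is a nonrandom set $\cX_i$ of $K-1$ partners such that the following hold for every sequence $j\notin\cX_i\cup\{i\}$.
\begin{enumerate}
\item[(a)] Under $H_0:\mathbf P^{(i,j)}=0$, for each $x_0>0$,
\[
\sup_{x\ge x_0}\left|\frac{\PP(\wt T_{i,j}\le x)}{\PP\big(\sum_{\ell=1}^{d_id_j}\wh\Lambda_\ell W_\ell^2\le x\big)}-1\right|\to0 .
\]
If also $\PP(\max_\ell\wh\Lambda_\ell\ge c)\to1$ for some $c>0$, then $\wh p_{ij}$ is asymptotically uniform on $[0,1]$.
\item[(b)] If $N\|\mathbf P^{(i,j)}\|_F^2\to\infty$, then $\wh p_{ij}\to0$ in probability.
\item[(c)] If $N\|\mathbf P^{(i,j)}\|_F^2=O(1)$, $(s_i+s_j)L=o(n)$ and $n=o(N)$, then $\wt T_{i,j}-T^*_{i,j}=o_p(1)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) restrict no degree other than $s_i$. For $K=1$ the set $\cX_i$ is empty. For larger $K$ it depends on the unknown law, so the theorem bounds the number of exceptions without identifying them. When $s_iL^2=o(N)$ one can take $K-1=o(s_i)$. The exceptions are then few even compared with the true contacts of position $i$.

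\begin{remark}\label{rem:n}
Suppose $s_i,s_j\le s$ and $\delta=\max\{\varrho(s,K),sL/N\}\to0$. Then $n=\lceil N\delta^{1/4}\rceil$ meets all the requirements on $n$ in part (c). For even $N$ this choice can be avoided. Take $n=N/2$, exchange the two halves, average the two matrices $\wt R_{ij}$, and replace $N'$ by $N$ in \eqref{eq:T}. The conclusion of (c) also holds for this statistic.
\end{remark}

We turn to the converse. Fix $c_*>1$. Let $\cP(s)$ be the class of centered Gaussian laws with all $d_l=1$ and all $s_l\le s$ that satisfy Assumption \ref{a3}. These laws are uniformly sub-Gaussian. Suppose $(1,j)$ is a null pair under $P\in\cP(s)$. Let $P^{j,h}$ be the Gaussian law in which the two oracle errors of this pair have correlation $h/\sqrt N$. Their variances, the regression coefficients and the law of the other coordinates are unchanged.

\begin{theorem}\label{thm:low}
Suppose $sL=o(N)$, $L^5=o(N)$, and $m\ge s^\nu$ for a constant $\nu>2$.
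\begin{enumerate}
\item[(a)] If $\liminf\varrho(s,K)>0$, there is $\epsilon>0$ such that the following holds for all large $N$. For any statistics $T_2,\dots,T_m$, some $P\in\cP(s)$ has at least $K$ null pairs $(1,j)$ with
\[
P(|T_j-T^*_{1,j}|>\epsilon)\ge1/8 .
\]
\item[(b)] If $\varrho(s,K)\to\infty$ and $h>0$ is fixed, the following holds for all large $N$. For any tests $\psi_2,\dots,\psi_m$, some $P\in\cP(s)$ has at least $K$ null pairs $(1,j)$ with $P^{j,h}\in\cP(s)$ and
\[
\max\{\E_P\psi_j,\ \E_{P^{j,h}}(1-\psi_j)\}\ge1/3 .
\]
\end{enumerate}
\end{theorem}

Under these growth conditions, Theorem \ref{thm:main}(c), Remark \ref{rem:n} and Theorem \ref{thm:low}(a), applied along subsequences, give an exact criterion. \emph{Uniformly over $\cP(s)$, the oracle statistics of the null partners of a position can be reproduced with fewer than $K$ exceptions if and only if $\varrho(s,K)\to0$.} Table \ref{tab} solves this condition for $K$.

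\begin{table}[h]
\centering
\caption{When fewer than $K$ exceptions are attainable, under the growth conditions of Theorem \ref{thm:low}.}\label{tab}
\begin{tabular}{ll}
\toprule
Degree & Necessary and sufficient condition\\
\midrule
$s\ll\sqrt N/L$ & $K\ge1$ (no exceptions)\\
$\sqrt N/L\lesssim s\ll N/L^2$ & $K\gg s^2L^2/N$\\
$N/L^2\lesssim s\ll N/L$ & $K\gg sL$\\
\bottomrule
\end{tabular}
\end{table}

Part (b) shows that the obstruction concerns every test. For comparison, let $\varrho(s,K)\to0$ and take a null partner $j\notin\cX_1$. The laws $P$ and $P^{j,h}$ have the same oracle errors. The likelihood ratio of their $N$-fold products has the bounded second moment $(1-h^2/N)^{-N}$. Theorem \ref{thm:main}(c) therefore carries over to $P^{j,h}$. Rejecting when $\wt T_{1,j}>1.96^2$ then has limiting errors of about $0.05$ and $0.15$ at $h=3$.

\subsubsection{Comparison with other test statistics and approaches}

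The original statistic, with a sufficiently large penalty constant, does not attain the count in Theorem \ref{thm:main}. When all $d_l=1$, CATParc regresses each of the two columns on the other $m-2$ by minimizing $(2N)^{-1}\|y-\mathbf Xb\|^2+\lambda\|b\|_1$. It then computes $-N\log(1-\wh r^2)$ from the correlation $\wh r$ of the residuals.

\begin{proposition}\label{prop:cat}
Assume the growth conditions of Theorem \ref{thm:low} and $sL/\sqrt N\to\infty$. There are an absolute constant $C_0$ and laws in $\cP(s)$ under which CATParc, with any $\lambda\ge C_0\sqrt{L/N}$, rejects each of $\lfloor s/3\rfloor$ null pairs $(1,j)$ with probability tending to one.
\end{proposition}

For example, take $m=N^2$ and $s\asymp N^{0.6}$. CATParc can then fail at order $N^{0.6}$ partners, whereas the optimal count is $N^{0.2}$ up to logarithms.

The closest earlier count of exceptions is due to Javanmard and Montanari (2013). In a linear model with Gaussian noise, $p$ covariates and $s\log^2p=o(N)$, they show that the debiased Lasso has negligible bias at all but $o(s)$ coordinates. They need an estimate of the design precision matrix with $\ell_\infty$ operator error $o(1/\sqrt{\log p})$, and supply one when its rows have $o(\sqrt N/\log p)$ nonzero entries. We take from them the idea of bounding many biases at once through submatrix norms. Proposition \ref{prop:cal} removes the need for such an estimate.

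Several papers allow one of two regressions to be less sparse than the other, or dense: Javanmard and Montanari (2014, 2018), Zhu and Bradic (2018), Bradic et al.\ (2019, 2022), Bellec and Zhang (2022), and Shah and B\"uhlmann (2023). They work with a correctly specified or well approximated conditional mean, and keep a square-root condition on the sparser side for root-$N$ inference with unknown covariance. They thus correspond to $K=1$. Voltarelli and Oliveira (2026) study the debiased Lasso under weaker tails. Lin et al.\ (2026) treat dense Gaussian partial correlations under a rank-one alignment condition.

For $K=1$, the obstruction in Theorem \ref{thm:low} is that of Ren et al.\ (2015); see also Cai and Guo (2017). Our proof combines their device of a hidden random neighborhood with an Assouad-type argument. For the last row of Table \ref{tab} it also hides the affected partners.

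\section{Implementation}\label{sec:impl}

The procedure has three steps.
\begin{enumerate}
\item \emph{Calibration.} Run \eqref{eq:game}--\eqref{eq:update} once through the training sample. Average the iterates to get $\wh\Omega$, and threshold it to get $A$.
\item \emph{Pairwise statistics.} From the remaining rows, compute \eqref{eq:onestep}, \eqref{eq:T} and $\wh V$ for each pair of interest.
\item \emph{Detection.} Report a contact when $\wh p_{ij}$ is below the nominal level.
\end{enumerate}
The inputs are $n$ and upper bounds for $\sigma$ and $c_*$. The degrees and $K$ are not used. Each problem \eqref{eq:game} is convex--concave, but it involves exponentially many scores. The procedure establishes what is statistically attainable and is not practical for large alignments.

\section{Conclusions and discussions}\label{sec:disc}

Weighted Chi-squared inference on a block partial correlation is possible with fourth moments and one sparse position. Beyond square-root sparsity, the number of unavoidable exceptions first grows like $s^2L^2/N$ and then jumps to $sL$ at degrees of order $N/L^2$. We do not know whether the middle row of Table \ref{tab} can be attained in polynomial time. The converse does not cover $m\le s^2$, where fewer exceptions may be possible.

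\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\appendix

\section{Proof of Proposition \ref{prop:cal}}\label{sec:A}

Let $\E_t$ denote expectation given $Z_1,\dots,Z_{t-1}$. These rows determine $B_t$. Each score is affine in $\Xi$, so $\E_tg_t(\tau)=f_\tau(B_t,\Sigma)$. For an accuracy score, with $b=B_te_l$,
\[
g_t(\tau)=\tfrac12\{(b-a)^TZ_t\}\{(b+a)^TZ_t\}-(b-a)^Te_l .
\]
For both families, the Cauchy--Schwarz inequality therefore gives
\[
\E_tg_t(\tau)^2\le(c_*\sigma^2+1)^2\kappa_\tau(B_t)\le c_0^2\kappa_\tau(B_t).
\]
Put $y=\theta_\tau g_t(\tau)$, $x=\theta_\tau^2c_0^2\kappa_\tau(B_t)/2$ and $\zeta_t^\pm(\tau)=1\pm y+y^2/2-x$. Since $\kappa_\tau\le4c_*^2$, we have $x\le1/4$. Since $1\pm y+y^2/2\ge1/2$,
\[
\zeta_t^\pm\ge(1\pm y+y^2/2)(1-2x)>0 .
\]
Also $(1+y+y^2/2)(1-y+y^2/2)=1+y^4/4\ge1$. It follows that
\begin{equation}\label{eq:zeta}
\E_t\zeta_t^\pm\le1\pm\theta_\tau f_\tau(B_t,\Sigma),\qquad
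\zeta_t^+\zeta_t^-\ge(1-2x)^2\ge\exp\{-4\theta_\tau^2c_0^2\kappa_\tau(B_t)\}.
\end{equation}

\emph{Two supermartingales.} The objective in \eqref{eq:game} is continuous, convex in $B$ and affine in $\Xi$, and $\cC$ is compact and convex. Under these conditions the minimum and maximum may be interchanged (Sion, 1958). For $\Xi\in\cC$, the choice $B=\Xi^{-1}\in\cC$ makes every balance score zero. It makes every accuracy score nonpositive, because $\Xi^{-1}e_l$ minimizes $b^T\Xi b/2-b^Te_l$. The value of \eqref{eq:game} is thus at most zero. As $\Sigma\in\cC$,
\[
\sum_\tau w_{t-1}(\tau)\theta_\tau f_\tau(B_t,\Sigma)\le0 .
\]
By \eqref{eq:zeta}, $\sum_\tau w_t(\tau)$ is a positive supermartingale. So is $\sum_\tau w_t'(\tau)$, where
\[
w_0'=w_0,\qquad w_t'(\tau)=w_{t-1}'(\tau)\,\zeta_t^-(\tau)\exp\{\theta_\tau f_\tau(B_t,\Sigma)\},
\]
because $(1-z)e^z\le1$.

Level $k$ has at most $2e^{6kL}$ scores, so $\sum_\tau w_0(\tau)\le1$. By Markov's inequality, both sums are at most $e^L$ at time $n$, with probability at least $1-2e^{-L}$. On this event $w_n(\tau)w_n'(\tau)\le e^{2L}$ for all $\tau$. Taking logarithms and using \eqref{eq:zeta} gives, for every $\tau$ of level $k$,
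\begin{equation}\label{eq:key}
\frac1n\sum_{t\le n}f_\tau(B_t,\Sigma)\le\frac{4\theta_\tau c_0^2}{n}\sum_{t\le n}\kappa_\tau(B_t)+\frac{18kL}{n\theta_\tau}.
\end{equation}

\emph{Balance.} If $kL\le n$, then \eqref{eq:key} gives $v^T(\Sigma\wh\Omega-I)u\le C\sqrt{kL/n}$ for all $u,v\in\cN_k$. For any matrix $M$, approximating the maximizing vectors within their supports shows that
\[
\|M\|_{(k)}\le\max_{u,v\in\cN_k}v^TMu+(2/N)\|M\|_{(k)} .
\]
This proves the first bound when $kL\le n$. Otherwise use $\|\Sigma\wh\Omega-I\|\le c_*^2+1$.

\emph{Accuracy.} Fix $l\in\cG_j$, and put $\omega=\Omega e_l$ and $b_t=B_te_l$. The vector $\omega$ has $k\le d_*s_j$ nonzero entries. Choose $a\in c_*\cN_k$ with $\|a-\omega\|\le c_*/N$. For $\tau=(k,l,a)$,
\begin{align*}
f_\tau(B_t,\Sigma)&=\tfrac12(b_t-\omega)^T\Sigma(b_t-\omega)-\tfrac12(a-\omega)^T\Sigma(a-\omega)\ge\frac{\|b_t-\omega\|^2}{2c_*}-\frac C{N^2},\\
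\kappa_\tau(B_t)&\le2\|b_t-\omega\|^2+C/N^2 .
\end{align*}
Since $8\theta c_0^2=1/(4c_*)$, inequality \eqref{eq:key} yields $n^{-1}\sum_t\|b_t-\omega\|^2\le Cs_jL/n$. Apply Jensen's inequality and sum over $l\in\cG_j$. \qed

\section{Proof of Theorem \ref{thm:main}}

Let $\mathcal A$ be the event of Proposition \ref{prop:cal}. It depends only on $\cD$, and $\PP(\mathcal A)\to1$.

\emph{Step 1: the exceptional set.} Work on $\mathcal A$. For $l\in\cG_i$, let $a,b,\omega$ be the $l$th columns of $A,\wh\Omega,\Omega$. Outside the support of $\omega$, at most $n\|b-\omega\|^2/L\le Cs_i$ entries of $b$ survive thresholding. For each coordinate $r$,
\[
|a_r-\omega_r|\le|b_r-\omega_r|+\sqrt{L/n}\,\mathbf 1\{\omega_r\ne0\}.
\]
Hence every column of $A_i-\Omega_i$ has at most $Cs_i$ nonzero entries and squared norm at most $Cs_iL/n$.

Let $J$ be any set of $K$ partners. Apply the first bound of Proposition \ref{prop:cal} to each of these columns, with $k=\min\{D,\lceil C(s_i+K)\rceil\}$. This gives
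\begin{equation}\label{eq:sum}
N\sum_{j\in J}\|H_{ij}\|_F^2\le CN\,\frac{s_iL}{n}\min\Big\{1,\frac{(s_i+K)L}{n}\Big\}\le CK\Big(\frac Nn\Big)^2\varrho(s_i,K).
\end{equation}
Let $\cX_i$ consist of the $K-1$ partners with the largest values of the nonrandom numbers $\beta_j=N\E[\|H_{ij}\|_F^2\mathbf 1_{\mathcal A}]$. For any other partner $j$, take expectations in \eqref{eq:sum} with $J=\cX_i\cup\{j\}$. Since $\beta_j$ is the smallest of the $K$ terms, $\beta_j\le C(N/n)^2\varrho(s_i,K)\to0$. Thus $\sqrt NH_{ij}=o_p(1)$.

The diagonal blocks of $\wh\Omega$ always have eigenvalues in $[1/c_*,c_*]$. By \eqref{eq:id},
\begin{equation}\label{eq:exp}
\sqrt{N'}\wt R_{ij}=-\sqrt{N'}\,\wh\Omega_{ii}^{-1/2}\Omega_{ij}\wh\Omega_{jj}^{-1/2}+\wh Q+O(\sqrt N\|H_{ij}\|_F),
\end{equation}
where $\wh Q=N'^{-1/2}\sum_{t>n}\{U_t-\E(U_t\mid\cD)\}$. Expanding the logarithm in \eqref{eq:T} shows that
\begin{equation}\label{eq:log}
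0\le\wt T_{i,j}-N'\|\wt R_{ij}\|_F^2\le N'\|\wt R_{ij}\|_F^4 .
\end{equation}
The lower bound always holds, and the upper bound holds when $\|\wt R_{ij}\|_F^2\le1/2$.

\emph{Step 2: parts (a) and (b).} Given $\cD$, the $U_t$ are independent and identically distributed. The columns of $A$ and $\wh\Omega$ have norm at most $c_*$. Each entry of $U_t$ is therefore of the form $(u^TZ_t)(v^TZ_t)$ with $\|u\|,\|v\|\le C$. By Assumption \ref{a1}, $\|U_t\|_F^2$ is uniformly integrable over $N$ and over all values of $\cD$.

In particular, $V=\operatorname{Cov}(\operatorname{vec}U_t\mid\cD)$ is bounded and $\wh Q=O_p(1)$. The weak law for uniformly integrable arrays gives $\wh V-V\to0$ in conditional probability, uniformly in $\cD$. Under the hypothesis of (b), $N\|\Omega_{ij}\|_F^2\to\infty$. Then \eqref{eq:exp} and \eqref{eq:log} give $\wt T_{i,j}\to\infty$ in probability, while the weights $\wh\Lambda_\ell$ are $O_p(1)$. This proves (b).

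For (a), choose $\epsilon_N\to0$ with $\PP(\sqrt N\|H_{ij}\|_F>\epsilon_N)\to0$. Consider any sequence of values of $\cD$ for which $\sqrt N\|H_{ij}\|_F\le\epsilon_N$. Every subsequence has a further subsequence on which $d_i,d_j$ are constant and $V\to V_0$. Along it, the Lindeberg--Feller theorem gives $\operatorname{vec}\wh Q\Rightarrow N(0,V_0)$ conditionally.

By \eqref{eq:exp} and \eqref{eq:log}, the conditional law of $\wt T_{i,j}$ then converges to that of $\|N(0,V_0)\|^2$. Its distribution function $F_0$ is continuous on $(0,\infty)$, so the convergence is uniform on $[x_0,\infty)$. Since $\wh V\to V_0$, also $\wh F\to F_0$ uniformly there, in conditional probability. The sequence of training samples was arbitrary, and therefore
\[
\sup_{x\ge x_0}\big|\PP(\wt T_{i,j}\le x\mid\cD)-\E\{\wh F(x)\mid\cD\}\big|\to0
\]
uniformly over such $\cD$. Integrate over $\cD$. The denominator in (a) is $\E\wh F(x)\ge\E\wh F(x_0)$. It is bounded away from zero, because the weights are at most $C$ with probability tending to one. This proves the ratio limit.

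Under the extra condition in (a), we may also restrict to training samples with $\|V\|\ge c/2$. Then $V_0\ne0$, the function $F_0$ is continuous on $\mathbb R$, and $\wh F\to F_0$ uniformly on $\mathbb R$. Hence $\wh F(\wt T_{i,j})$ is asymptotically uniform.

\emph{Step 3: part (c) and Remark \ref{rem:n}.} Put $Y_{tl}=\Omega_{ll}^{-1/2}\Omega_l^TZ_t$ for $l=i,j$, so that $\E Y_{ti}Y_{tj}^T=-R_{ij}$. Define
\[
Q=N^{-1/2}\sum_{t\le N}(Y_{ti}Y_{tj}^T+R_{ij}),\qquad Q'=N'^{-1/2}\sum_{t>n}(Y_{ti}Y_{tj}^T+R_{ij}).
\]
On $\mathcal A$, the condition $(s_i+s_j)L=o(n)$ makes $A_i-\Omega_i$, $\wh\Omega_i-\Omega_i$ and $\wh\Omega_j-\Omega_j$ tend to zero in Frobenius norm. By the fourth-moment bound, the conditional second moment of $\wh Q-Q'$ tends to zero there. As $\sqrt N\,\Omega_{ij}$ is bounded, \eqref{eq:exp} becomes
\begin{equation}\label{eq:lin}
\sqrt{N'}\wt R_{ij}=\sqrt{N'}R_{ij}+Q'+o_p(1).
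\end{equation}
If $n=o(N)$, then $Q'-Q=o_p(1)$, and so $\wt T_{i,j}=\|\sqrt NR_{ij}+Q\|_F^2+o_p(1)$. For the averaged statistic of Remark \ref{rem:n}, adding the expansions \eqref{eq:lin} of the two halves gives the same formula. The set $\cX_i$ is the same for both halves, because they have the same law.

It remains to expand $T^*_{i,j}$. Let $Y_t=(Y_{ti}^T,Y_{tj}^T)^T$, $\Gamma=\E Y_tY_t^T$ and $\wh\Gamma=N^{-1}\sum_tY_tY_t^T$. Multiplying the two blocks of \eqref{eq:err} by $\Omega_{ii}^{1/2}$ and $\Omega_{jj}^{1/2}$ gives $\Gamma^{-1}Y_t$ and does not change the canonical correlations. The sample second moment of these vectors is
\[
\Gamma^{-1}+\Gamma^{-1}(\wh\Gamma-\Gamma)\Gamma^{-1}.
\]
Its diagonal blocks are $I+o_p(1)$, and its off-diagonal block is $R_{ij}+N^{-1/2}Q+O_p(1/N)$. Thus $T^*_{i,j}=\|\sqrt NR_{ij}+Q\|_F^2+o_p(1)$ as well. \qed

\section{Proof of Theorem \ref{thm:low}}

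We use the following consequence of Hoeffding (1963, Theorem 4). If $S,S'$ are independent uniform $k$-subsets of a $p$-set and $x\ge0$, then
\begin{equation}\label{eq:hyp}
\E e^{x|S\cap S'|}\le\exp\{k^2(e^x-1)/p\}.
\end{equation}

Write $\varrho=\varrho(s,K)$, which is bounded away from zero. From $\varrho\le2s^2L^2/N$ we get $s\gtrsim\sqrt N/L\to\infty$. Then $m\ge s^2\ge\sqrt N$ and $L\le2\log m$ for large $N$. From $\varrho\le sL/K$ we get $K=O(sL)$. With $\gamma=(1-2/\nu)/32$, it follows that
\begin{equation}\label{eq:room}
(s^2+K^2)e^{8\gamma L}/m\to0 .
\end{equation}
Fix $\beta>0$. In part (a), $\beta$ is a sufficiently small constant, and in part (b), $\beta=h$. In both parts $\beta^2/\varrho$ is eventually below any prescribed constant. In this section $C$ depends only on $\nu$, and all $o(1)$ terms are uniform in the partner $j$.

\emph{Step 1: the prior.} Put $k=\lfloor s/2\rfloor$ and $\alpha_0=\sqrt{\gamma L/N}$. We distinguish two cases:
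\[
\begin{array}{lll}
\text{Case I } (K\le s/100):& q=20K,& t=k;\\[2pt]
\text{Case II } (K>s/100):& q=\lfloor m/2\rfloor,& t=\lceil\sqrt{kL}\rceil .
\end{array}
\]
Let $\pi=10K/q\le1/2$, $p=m-q-1\ge m/3$ and $\alpha=\beta/(\sqrt N\alpha_0t)$.

In Case I, $\varrho\le2s^2L^2/(KN)$. In Case II, $\varrho\le101sL^2/N$, so that $s\gtrsim N/L^2\gg L^3$, and hence $t\le k$ and $t^2\le2kL$. Substitution gives
\begin{equation}\label{eq:alpha}
\text{Case I: }\ q\alpha^2/\alpha_0^2\le C\beta^2/\varrho\le1;\qquad
\text{Case II: }\ N\alpha^2\le C\beta^2/\varrho\le\gamma .
\end{equation}

Draw a uniform $k$-subset $S$ of $\{1,\dots,p\}$. Independently for $j=1,\dots,q$, draw a uniform $t$-subset $S_j$ of $S$ and a Bernoulli$(\pi)$ variable $\xi_j$. Let $\Theta$ be the $(q+1)\times p$ matrix with row $0$ equal to $\alpha_0\mathbf 1_S$ and row $j$ equal to $\alpha\xi_j\mathbf 1_{S_j}$. Label the positions as $Z=(Y_0,\dots,Y_q,X^T)^T$, where $Y_0$ is position 1, and set
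\begin{equation}\label{eq:model}
Y=\Theta X+\varepsilon,\qquad X\sim N(0,I_p),\quad\varepsilon\sim N(0,\Psi)\ \text{ independent}.
\end{equation}
The law $P$ has $\Psi=I$. Under it, each $(Y_0,Y_j)$ is a null pair with oracle errors $(\varepsilon_0,\varepsilon_j)$. The law $P^{j,h}$ is obtained by setting $\Psi_{0j}=\Psi_{j0}=h/\sqrt N$.

\emph{Step 2: the laws belong to $\cP(s)$.} The precision matrix of \eqref{eq:model} is
\[
\begin{pmatrix}\Psi^{-1}&-\Psi^{-1}\Theta\\-\Theta^T\Psi^{-1}&I+\Theta^T\Psi^{-1}\Theta\end{pmatrix}.
\]
Let $n_*=\max_l\#\{j\ge1:\Theta_{jl}\ne0\}$. For either choice of $\Psi$, every degree is at most $k+n_*+2$. A squared operator norm is at most the product of the largest absolute row and column sums. Applying this to rows $1,\dots,q$ gives
\[
\|\Theta\|^2\le k\alpha_0^2+\alpha^2tn_* .
\]
In Case I, $n_*\le q\le s/5$ and $\|\Theta\|^2\le2k\alpha_0^2\to0$.

In Case II, the count for each $l\in S$ is binomial with mean $\mu=10Kt/k\ge t/5$. By Chernoff's bound, $n_*\le3\mu$ with probability at least $1-ke^{-\mu/3}\to1$. This remains true conditionally on any one $\xi_j$. Moreover, $3\mu=O(Lt)=o(s)$ and
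\[
3\mu\alpha^2t=\frac{30K\beta^2}{\gamma Lk}\le C\beta^2/\varrho .
\]
In both cases, then, all degrees are at most $s$ and $\|\Theta\|$ is small enough for Assumption \ref{a3}, with conditional prior probability $1-o(1)$. On this event $P$ and all the laws $P^{j,h}$ lie in $\cP(s)$.

\emph{Step 3: hiding the other partners in Case II.} Fix $j$, the value of $\xi_j$, and one of the two choices of $\Psi$. Let $\Theta^\circ$ be $\Theta$ with all rows except $0$ and $j$ set to zero. We show that replacing $\Theta$ by $\Theta^\circ$ changes the mixture law of the sample by $o(1)$ in total variation.

Condition on $S$, $S_j$, the $N\times p$ data matrix $\mathbf X$, and the data columns of $Y_0$ and $Y_j$. The other columns are independent with common law
\[
(1-\pi)N(0,I_N)+\pi\,\E_\vartheta N(\mathbf X\vartheta,I_N),
\]
where $\vartheta$ is $\alpha$ times the indicator of a uniform $t$-subset of $S$. The Kullback--Leibler divergence of this law from $N(0,I_N)$ is at most its $\chi^2$ divergence. The latter is at most $\pi^2\E_{\vartheta,\vartheta'}\exp(\vartheta^T\mathbf X^T\mathbf X\vartheta')$, where $\vartheta'$ is an independent copy.

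Put $x=\vartheta^T\vartheta'$ and $y=\alpha^2t$. Then $0\le x\le y$, and \eqref{eq:alpha} gives $Ny^2\le t^2/N\to0$. Gaussian integration yields
\[
\E_{\mathbf X}\exp(\vartheta^T\mathbf X^T\mathbf X\vartheta')=\{(1-x)^2-y^2\}^{-N/2}\le\exp(2Nx+Ny^2).
\]
By \eqref{eq:hyp} and \eqref{eq:alpha}, $\E e^{2Nx}\le\exp(4\gamma t^2/k)\le e^{8\gamma L}$. By the chain rule, the total divergence is at most $2q\pi^2e^{8\gamma L}$, which tends to zero by \eqref{eq:room}. Pinsker's inequality proves the claim. In Case I we simply put $\Theta^\circ=\Theta$.

\emph{Step 4: hiding the neighborhood.} Condition on $\xi=(\xi_1,\dots,\xi_q)$ and consider \eqref{eq:model} with $\Theta^\circ$. The covariance $V=\Psi+\Theta^\circ\Theta^{\circ T}\succeq I/2$ of $Y$ does not depend on the random subsets. By \eqref{eq:alpha}, the columns of $\Theta^\circ$ have squared norm at most $2\alpha_0^2$, and they vanish outside $S$. Let $P_V=N(0,V)\otimes N(0,I_p)$.

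For symmetric $E,E'$ of norm below $1/2$, the product of the likelihood ratios of $N(0,I+E)$ and $N(0,I+E')$ has mean $\det(I-EE')^{-1/2}$ under $N(0,I)$. Whiten by $P_V$ and apply this identity to two independent draws $\Theta^\circ,\Theta^{\circ\prime}$. The $\chi^2$ divergence of the mixture from $P_V^{\otimes N}$ then satisfies
\[
1+\chi^2=\E\det(I-M)^{-N},\qquad M=V^{-1}\Theta^\circ(\Theta^{\circ\prime})^T .
\]
The nuclear norm of $M$ is at most $4\alpha_0^2|S\cap S'|\le4k\alpha_0^2\to0$. It bounds the sum of the moduli of the eigenvalues of $M$. Hence $\det(I-M)\ge\exp(-8\alpha_0^2|S\cap S'|)$. By \eqref{eq:hyp} and \eqref{eq:room},
\[
1+\chi^2\le\E e^{8\gamma L|S\cap S'|}\le\exp(k^2e^{8\gamma L}/p)\to1 .
\]
The mixture is therefore within $o(1)$ of $P_V^{\otimes N}$ in total variation, uniformly in $\xi$.

\emph{Step 5: changing one partner.} Switching $\xi_j$ from 0 to 1 adds $\alpha_0\alpha t=\beta/\sqrt N$ to $V_{0j}$ and $V_{j0}$. The change in the other entries has Frobenius norm at most $k\alpha^2\sqrt{2q}$ in Case I and $t\alpha^2$ in Case II. By \eqref{eq:alpha}, these are at most $C\beta^2/\sqrt{N\varrho}$ and $o(N^{-1/2})$, respectively.

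For $V,V'\succeq I/2$, the Kullback--Leibler divergence between $P_V$ and $P_{V'}$ is at most $2\|V-V'\|_F^2$. Thus $\TV(P_V^{\otimes N},P_{V'}^{\otimes N})\le\sqrt N\|V-V'\|_F$.

Let $\bar P_{j,b}$ be the mixture of $P^{\otimes N}$ given $\xi_j=b$. Let $\bar P^h_{j,0}$ be the mixture of $(P^{j,h})^{\otimes N}$ given $\xi_j=0$. Combine Steps 3 and 4 with the preceding bounds, and average over the other $\xi_l$. We obtain
\begin{align}
\text{in part (a):}\quad&\TV(\bar P_{j,0},\bar P_{j,1})\le\sqrt2\beta+C\beta^2/\sqrt\varrho+o(1)\le1/4,\label{eq:tva}\\
\text{in part (b):}\quad&\TV(\bar P^h_{j,0},\bar P_{j,1})\le Ch^2/\sqrt\varrho+o(1)\to0 .\label{eq:tvb}
\end{align}
In \eqref{eq:tvb} the two values of $V_{0j}$ agree, because $\beta=h$.

\emph{Step 6: counting errors.} For part (a), let $G_j$ be $\sqrt N$ times the sample mean of $Y_0Y_j$. Define $G_j^*$ in the same way from $\varepsilon_0\varepsilon_j$. Given $\Theta$, the difference $G_j-\beta\xi_j-G_j^*$ has mean zero and variance $O(k\alpha_0^2)=o(1)$. The oracle statistic $T_j^*$ of the pair $(Y_0,Y_j)$ therefore satisfies
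\[
T_j^*=(G_j^*)^2+o_p(1)=(G_j-\beta\xi_j)^2+o_p(1).
\]
Also $G_j\Rightarrow N(0,1)$ under $\bar P_{j,0}$.

Take $\epsilon=\beta/100$ and $\mathcal B_b=\{|T_j-(G_j-\beta b)^2|\le2\epsilon\}$ for $b=0,1$. On $\mathcal B_0\cap\mathcal B_1$ we have $|G_j-\beta/2|\le0.02$. This event has $\bar P_{j,0}$-probability below $0.02$ for large $N$. By \eqref{eq:tva},
\[
\bar P_{j,0}(\mathcal B_0^c)+\bar P_{j,1}(\mathcal B_1^c)\ge0.73 .
\]
So for some $b$, the quantity $P(|T_j-T^*_j|>\epsilon)$ has prior mean at least $1/4$ given $\xi_j=b$. It is then at least $1/8$ with conditional prior probability at least $1/8$.

For part (b), \eqref{eq:tvb} gives $\E_{\bar P_{j,1}}\psi_j+\E_{\bar P^h_{j,0}}(1-\psi_j)\ge1-o(1)$. So for some $b$, the maximum in the statement has prior mean at least $1/2-o(1)$ given $\xi_j=b$. It is then at least $1/3$ with conditional prior probability at least $1/4-o(1)$.

In either part, call $j$ \emph{bad} if the stated inequality holds and the event of Step 2 occurs. Each value of $\xi_j$ has prior probability at least $\pi$. Hence each $j$ is bad with prior probability at least $\pi/10$ for large $N$. The expected number of bad partners is at least $q\pi/10=K$, so some realization has at least $K$ of them. \qed

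\section{Proof of Proposition \ref{prop:cat}}

Use \eqref{eq:model} with $\Psi=I$, $k=q=\lfloor s/3\rfloor$, a fixed set $S$, and $S_j=S$ and $\xi_j=1$ for all $j$. Take $\alpha_0=\sqrt{L/N}$ and $\alpha=\min(\alpha_0,L^{-1/4}/k)$. All degrees are at most $2k+1\le s$, and $\|\Theta\|_F^2=k\alpha_0^2+k^2\alpha^2\to0$. The law therefore belongs to $\cP(s)$ for large $N$.

Since $k\alpha\le1$, every off-diagonal entry of $\Sigma$ lies in $[0,\alpha_0]$. By Bernstein's inequality and a union bound, all off-diagonal sample covariances and correlations are below $C_0\sqrt{L/N}$ in absolute value, with probability tending to one. On this event every Lasso fit is zero, and $\wh r$ is the marginal sample correlation of $Y_0$ and $Y_j$. Now
\[
\sqrt N\operatorname{Cov}(Y_0,Y_j)=\sqrt Nk\alpha_0\alpha=\min(kL/\sqrt N,\,L^{1/4})\to\infty .
\]
The CATParc statistic thus diverges in probability. Its reference weight is a normalized sample mean of $Y_0^2Y_j^2$ and is $O_p(1)$. Each of the $k$ null pairs is therefore rejected with probability tending to one. \qed

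\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli} 28, 713--743.
\item Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1--8.
\item Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.
\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50, 615--639.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48, 1148--1185.
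\item Gupta, V., Jung, C., Noarov, G., Pai, M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. \emph{Proc. ITCS}.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Stat.} 9, 1205--1229.
\item Javanmard, A. and Montanari, A. (2013). Nearly optimal sample size in hypothesis testing for high-dimensional regression. arXiv:1311.0274.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.
\item Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46, 2593--2622.
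\item Jones, D. T., Buchan, D. W. A., Cozzetto, D. and Pontil, M. (2012). PSICOV: precise structural contact prediction using sparse inverse covariance estimation on large multiple sequence alignments. \emph{Bioinformatics} 28, 184--190.
\item Lee, D., Noarov, G., Pai, M. and Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. \emph{Proc. NeurIPS}.
\item Lin, Y., Zhou, Z., Shi, S. and Sun, X. (2026). Projection-based partial correlation inference beyond sparsity. arXiv:2611.13657.
\item Morcos, F. et al.\ (2011). Direct-coupling analysis of residue coevolution captures native contacts across many protein families. \emph{Proc. Natl. Acad. Sci. USA} 108, E1293--E1301.
\item Muirhead, R. J. and Waternaux, C. M. (1980). Asymptotic distributions in canonical correlation analysis and other multivariate procedures for nonnormal populations. \emph{Biometrika} 67, 31--43.
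\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43, 991--1026.
\item Shah, R. D. and B\"uhlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. \emph{Statist. Sci.} 38, 68--91.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\item Voltarelli, L. and Oliveira, R. I. (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.
\item Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \emph{Proc. AISTATS}.
\item Yang, F., Ren, Z., Zhou, W., Jia, K. and Jernigan, R. (2026). Model-free inference for characterizing protein mutations through a coevolutionary lens. arXiv:2601.15566.
\item Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. \emph{Electron. J. Stat.} 12, 3312--3364.
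\end{list}

\end{document}
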